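\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\hp}{\hat{p}}
\newcommand{\tV}{\tilde{V}}
\newcommand{\Ber}{\mathrm{Bernoulli}}

\title{A Short Proof of the Threshold Theorem for the\\ Homogeneous Selective Labels Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under selective labels, a decision-maker learns the outcomes of accepted individuals only. For a homogeneous population with a beta prior, Wei showed that discounted total reward is maximized by a threshold policy, that the threshold rises as labels accumulate, and that the optimal value is convex and monotone. This paper gives a short, self-contained proof of all of these statements. The properties of the value function are read off from a single Jensen-type inequality. That inequality is proven by occasionally replacing a label with a coin toss, which reduces it to the non-negativity of a variance. No derivatives, stochastic orders, or finite-horizon approximations are used. The companion result on average reward is also proven directly.
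\end{abstract}

\section{Introduction}
\label{sec:intro}

A lender never finds out whether a refused applicant would have repaid. Labels that depend on the decision in this way are called \emph{selective} \cite{lakkaraju}. When decisions are made in sequence, each acceptance yields information as well as a reward, so it can pay to accept someone who is expected to cause a loss.

Wei \cite{wei2020} determined when this is so for a homogeneous population. The main theorem there (Theorem~1) says that discounted reward is maximized by accepting exactly when a continuation value is positive. Two accompanying propositions say that the optimal value is convex and non-decreasing in the estimated success probability, and non-increasing in the sample size. They turn the rule into a threshold on the estimate that rises with the sample size, and they account for nearly all of the work. Their proofs use a lemma on chords three times, two backward inductions, a base case split into three parts, and a limit of truncated problems.

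The present paper proves the theorem together with both propositions. The three properties of the optimal value $V^*$ are replaced by one inequality,
\[
V^*(m,\EE{X}) \le \EE{V^*(n,X)} \qquad \text{for sample sizes } n\le m,
\]
where $X$ is a random estimate. The reason for it is that the decision-maker on the right learns at least as much from the next label as the one on the left, and can learn exactly as much by sometimes ignoring the label. Any violation of the inequality would therefore reappear one step later, enlarged by the reciprocal of the discount factor. This is impossible for a bounded function.

Section~\ref{sec:homo:disc} and Appendices~\ref{app:lemma} and~\ref{app:shape} contain the whole proof, which relies on none of the cited results. It covers real sample sizes and optimality among all randomized, history-dependent policies. Section~\ref{sec:homo:avg} treats average reward.

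\paragraph{Other related work}
The homogeneous problem is a one-armed Bernoulli bandit, whose reduction to optimal stopping is classical \cite{bradt,bellman,berry}. The few lines that establish the reduction below specialize the standard verification argument for discounted problems \cite{blackwell1965,ross}, and no novelty is claimed for them. Gittins and Wang \cite{gittins} showed that the index of such a bandit decreases with the sample size at a fixed mean, which corresponds to the ordering of the thresholds. The rate at which the thresholds rise is studied in \cite{wei2021}.

The simplest earlier proof of all three properties known to the author is the Bernoulli case of Yu's argument for Dirichlet bandits \cite{yuDir}. It consists of three inductions on the horizon, followed by passage to an infinite horizon. The first obtains convexity from a second derivative and a smoothing argument (Lemma~1 there). The second gives monotonicity in the mean (Theorem~1), and the third combines convexity with a convex-order comparison (Lemma~4 and Theorem~2).

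The closest precedent for the method used here is the proof of Theorem~3 in \cite{yuExp}. There Yu mixes the posteriors after success and failure so as to match two prescribed means, within an induction on priors ordered by relative log-concavity. Lemma~\ref{lem:coin} uses the same mixing idea, which is a garbling in the sense of Blackwell \cite{blackwell1953}. What is added is its application to a random estimate. No ordering of priors then has to be maintained, and convexity comes out of the same step. Both of Yu's papers treat more general bandits than the one considered here.

\section{Problem formulation}
\label{sec:general}

The model is the homogeneous one of \cite{wei2020}. Given an unknown success probability $p$, the outcomes $y_0,y_1,\dots$ of successive individuals are independent $\Ber(p)$ variables. Individual $i$ is accepted ($t_i=1$) or rejected ($t_i=0$), and $y_i$ is revealed only after an acceptance. A \emph{policy} $\Pi$ may base $t_i$ on earlier decisions, revealed outcomes, and independent randomness. For a cost $c\in(0,1)$ and a discount factor $\gamma\in[0,1)$, the two objectives are
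\begin{equation}\label{eqn:objectives}
\EE{\sum_{i=0}^\infty \gamma^i t_i(y_i-c)}
\qquad\text{and}\qquad
\limsup_{N\to\infty}\frac1N\sum_{i=0}^{N-1}\EE{t_i(y_i-c)},
\end{equation}
the discounted total reward and the undiscounted average reward.

\section{The homogeneous problem}
\label{sec:homo}

A \emph{belief state} is a pair $(n,\hp)$ with real $n>0$ and $\hp\in[0,1]$. It stands for the beta distribution $p\sim B(n\hp,n(1-\hp))$, read as a point mass if $\hp\in\{0,1\}$. Rejection leaves the state unchanged. Acceptance has expected reward $\hp-c$, reveals a label $y\sim\Ber(\hp)$, and by Bayes' rule leads to the state $(n+1,T_n(\hp,y))$, where
\[
T_n(\hp,y)=\frac{n\hp+y}{n+1}=\hp+\frac{y-\hp}{n+1}.
\]
The expectation of a function $f$ of the state after one acceptance is written
\[
Pf(n,\hp)=\hp\, f\bigl(n+1,T_n(\hp,1)\bigr)+(1-\hp)\,f\bigl(n+1,T_n(\hp,0)\bigr).
\]

\subsection{Discounted total reward}
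\label{sec:homo:disc}

Let $V^*(n,\hp)$ be the supremum of the discounted total reward over all policies started at $(n,\hp)$, so that $0\le V^*\le(1-c)/(1-\gamma)$. Define
\begin{equation}\label{eqn:tV}
\tV=\hp-c+\gamma PV^*,\qquad \Pi^*=\ones(\tV>0),
\end{equation}
and let $W$ be the value of the policy that accepts exactly in the states where $\Pi^*=1$.

A policy earns at most $\tV$ if it begins by accepting, and at most $\gamma V^*$ if it begins by rejecting. Randomizing averages the two, so $V^*\le\max\{\tV,\gamma V^*\}$. Since $\gamma<1$, this gives $V^*\le\max\{\tV,0\}=\Pi^*\tV$. Also $W=\Pi^*\cdot(\hp-c+\gamma PW)$, because once $\Pi^*$ rejects it does so forever. Hence
\[
0\le V^*-W\le\Pi^*\tV-W=\gamma\,\Pi^*\cdot P(V^*-W)\le\gamma\sup(V^*-W).
\]
Taking the supremum over states shows that $\sup(V^*-W)=0$, so every term in this chain vanishes. This proves the following.

\begin{theorem}\label{thm:disc}
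The threshold policy $\Pi^*(n,\hp)=\ones(\tV(n,\hp)>0)$ maximizes discounted total reward from every state, and
\begin{equation}\label{eqn:bellman}
V^*=\max\{\tV,0\}=\max\{\hp-c+\gamma PV^*,\,0\}.
\end{equation}
\end{theorem}

Thus $\Pi^*$ is a stopping rule: it accepts until the state enters the \emph{stopping set} $\{V^*=0\}$. The optimal decision is unique unless $\tV=0$. Indeed, where $\tV>0$ rejecting earns at most $\gamma V^*<V^*$, and where $\tV<0$ accepting earns less than $0=V^*$.

The shape of the stopping set comes from the next inequality. Throughout, $X$ denotes a random variable with finitely many values, all in $[0,1]$.

\begin{prop}\label{prop:jensen}
If $0<n\le m$, then $V^*(m,\EE{X})\le\EE{V^*(n,X)}$ for every $X$.
\end{prop}

\begin{prop}\label{prop:shape}
The function $V^*(n,\hp)$ is convex and non-decreasing in $\hp$, and non-increasing in $n$. Consequently $\Pi^*(n,\hp)=\ones(\hp>c_n)$ for thresholds satisfying $0\le c_n\le c_m\le c$ whenever $n\le m$.
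\end{prop}

Proposition~\ref{prop:shape} contains Propositions~2 and~3 of \cite{wei2020}. It is read off from Proposition~\ref{prop:jensen} in Appendix~\ref{app:shape}, by taking $m=n$ or $X$ constant. Proposition~\ref{prop:jensen} needs one lemma, proven in Appendix~\ref{app:lemma}. The variable $Z$ in it is the label $Y$, replaced with a suitable probability by a coin toss.

\begin{lemma}\label{lem:coin}
Let $0<n\le m$ and $\hp=\EE{X}$. Let $Y$ be $\Ber(X)$ given $X$, and put $X'=T_n(X,Y)$. Then, using additional independent randomness, one can define $Z\sim\Ber(\hp)$ such that $\EE{X'\mid Z}=T_m(\hp,Z)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:jensen}]
Let $\Delta$ be the supremum of $V^*(m,\EE{X})-\EE{V^*(n,X)}$ over all $0<n\le m$ and all $X$. It is finite, and it is non-negative (take $m=n$ and $X$ constant). Fix $n,m,X$ and use the notation of Lemma~\ref{lem:coin}. Applying the definition of $\Delta$ to the conditional law of $X'$ given $Z$, and averaging over $Z$, gives
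\[
PV^*(m,\hp)=\EE{V^*\bigl(m+1,\EE{X'\mid Z}\bigr)}\le\EE{V^*(n+1,X')}+\Delta=\EE{PV^*(n,X)}+\Delta.
\]
Multiply by $\gamma$ and add $\hp-c=\EE{X-c}$. Since $\tV\le V^*$, the result is
\[
\tV(m,\hp)\le\EE{V^*(n,X)}+\gamma\Delta.
\]
The right-hand side is non-negative, so by \eqref{eqn:bellman} it also bounds $V^*(m,\hp)$. Therefore $\Delta\le\gamma\Delta$, and $\Delta=0$.
\end{proof}

\subsection{Undiscounted average reward}
\label{sec:homo:avg}

Without discounting, stopping is never optimal under a proper beta belief. The following form of Theorem~4 of \cite{wei2020} is proven in Appendix~\ref{app:avg}, by comparison with a decision-maker who knows $p$. As in \cite{wei2020}, it concerns policies given by an acceptance probability $\Pi(n,\hp)$ in each state.

\begin{theorem}\label{thm:avg}
Let the initial state have $0<\hp<1$. The largest average reward is $\EE{\max\{p-c,0\}}$. It is attained by the everywhere positive policy that accepts with probability $1$ if $\hp>c$ and $1/(n+1)$ otherwise. Any policy $\Pi(n,\hp)$ that attains it is positive in every state obtainable from the initial one by a finite sequence of labels.
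\end{theorem}

Necessity does not extend to the degenerate belief $\hp=0$, where rejecting everyone is optimal.

\section{Discussion}
\label{sec:discuss}

The saving in Section~\ref{sec:homo:disc} comes from the choice of statement. Blurring a label makes the next estimate random even if the current one is not, so a comparison of two fixed states does not reproduce itself after one step. The proofs in \cite{wei2020,yuDir} establish convexity beforehand in order to carry out their comparisons. An inequality that allows random estimates from the start does reproduce itself, and includes convexity as a special case.

Two supplements, neither of them needed above, close the appendix. Appendix~\ref{app:limit} deduces from Proposition~\ref{prop:jensen} that the value and the threshold approach those for known $p$ as $n\to\infty$. Appendix~\ref{app:static} shows that if only the two monotonicity properties are wanted, the recursion can be dropped as well: one noisy channel, drawn before the first arrival, can be applied to every label. Whether convexity has a proof of that kind is left open.

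\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:coin}}
\label{app:lemma}

Let $Y^\circ\sim\Ber(\hp)$ be independent of $(X,Y)$. Since $\EE{X'}=\hp$ and $\EE{XY}=\EE{X^2}\ge\hp^2$,
\[
\EE{X'Y^\circ}=\hp^2\;\le\;\hp\,T_m(\hp,1)\;\le\;\hp\,T_n(\hp,1)\;\le\;\frac{n\EE{X^2}+\hp}{n+1}=\EE{X'Y}.
\]
By an independent choice, let $Z=Y$ with probability $\theta$ and $Z=Y^\circ$ otherwise. Then $Z\sim\Ber(\hp)$, and $\EE{X'Z}$ is affine in $\theta$. So some $\theta\in[0,1]$ gives $\EE{X'Z}=\hp\,T_m(\hp,1)$. Subtracting this from $\EE{X'}=\hp$ gives $\EE{X'(1-Z)}=(1-\hp)\,T_m(\hp,0)$. These two equations are the claim. \qed

\subsection{Proof of Proposition~\ref{prop:shape}}
\label{app:shape}

In Proposition~\ref{prop:jensen}, taking $m=n$ gives convexity, and taking $X$ constant gives monotonicity in $n$. Since $V^*(n,0)=0$ and $V^*\ge0$, convexity gives $V^*(n,\lambda\hp)\le\lambda V^*(n,\hp)\le V^*(n,\hp)$ for $\lambda\in[0,1]$. This is monotonicity in $\hp$.

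The zero set of $V^*(n,\cdot)$ is therefore an interval containing $0$. It lies in $[0,c]$ because $V^*\ge\hp-c$, and it is closed because a convex function is continuous on $(0,1)$. So it equals some $[0,c_n]$, and it grows with $n$ because $V^*$ is non-increasing in $n$. \qed

\subsection{Proof of Theorem~\ref{thm:avg}}
\label{app:avg}

Given $p$, the decision $t_i$ is independent of $y_i$. Hence, for every policy,
\begin{equation}\label{eqn:oracle}
\EE{t_i(y_i-c)}=\EE{t_i(p-c)}\le\EE{t_i\max\{p-c,0\}}\le\EE{\max\{p-c,0\}}.
\end{equation}
The stated policy leaves each state almost surely, so its state $(n_i,\hp_i)$ satisfies $n_i\to\infty$, and $\hp_i\to p$ by the strong law of large numbers. As $\Pr(p=c)=0$, its acceptance probability tends to $\ones(p>c)$ almost surely. By bounded convergence its expected reward per individual tends to the bound in \eqref{eqn:oracle}.

Now suppose that $\Pi$ vanishes at some state along a finite sequence of labels, and take the first such state. Let $F$ be the event that this state is reached. It has positive probability given any $p\in(0,1)$, so $\Pr(F\cap\{p>c\})>0$. On $F$, $t_i=0$ for all large $i$. By \eqref{eqn:oracle} and Fatou's lemma, the average reward falls short of the bound by at least $\EE{\ones_F\max\{p-c,0\}}>0$. \qed

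\section{Supplements}

\subsection{The large-sample limit}
\label{app:limit}

With $\varepsilon_n=\gamma(1-c)/((1-\gamma)(n+1))$,
\[
\max\{\hp-c,0\}\le(1-\gamma)V^*(n,\hp)\le\max\{\hp-c+\varepsilon_n,0\},
\qquad\text{and so}\qquad c-\varepsilon_n\le c_n\le c.
\]
The lower bound is achieved by accepting everyone or no one. For the upper bound, suppose $v=V^*(n,\hp)>0$. For $y\in\{0,1\}$, apply Proposition~\ref{prop:jensen} with $m=n+1$, letting $X$ equal $\hp$ with probability $n/(n+1)$ and $y$ otherwise:
\[
V^*\bigl(n+1,T_n(\hp,y)\bigr)\le\frac{nv+V^*(n,y)}{n+1}\le v+\frac{1-c}{(1-\gamma)(n+1)}.
\]
Then \eqref{eqn:bellman} gives $v\le\hp-c+\gamma v+\varepsilon_n$, as required. \qed

\subsection{Monotonicity without recursion}
\label{app:static}

Estimates here lie in $(0,1)$. Two standard identities for independent beta variables are used:
\begin{align}
p\sim B(a+d,b),\ w\sim B(a,d)&\ \Longrightarrow\ wp\sim B(a,b+d),\label{eqn:product}\\
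p\sim B(a,b),\ r\sim B(a',b'),\ w\sim B(a+b,a'+b')&\ \Longrightarrow\ wp+(1-w)r\sim B(a+a',b+b').\label{eqn:mixture}
\end{align}
Both follow by writing each beta variable as $G/(G+G')$ for independent gamma variables $G,G'$ of unit scale, a ratio that is independent of $G+G'$.

Fix a policy $\Pi$ and a state from which it starts. Let $D(q)\ge0$ be its expected discounted number of acceptances when the labels shown to it are independent $\Ber(q)$ variables. Now run $\Pi$ under another prior for $p$, passing each label independently through a channel drawn in advance and independently of $p$. Given $p$ and the channel, the labels shown are independent $\Ber(q)$ for some $q$, and the true reward is $\EE{(p-c)D(q)}$. Suppose that $q$ has the beta distribution of $\Pi$'s starting state and that $\EE{p\mid q}\ge q$. Then the true reward is at least $\EE{(q-c)D(q)}$, which is the value of $\Pi$ from its starting state. It therefore suffices to exhibit such channels.

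\emph{Proof that $V^*(n,\hp)\le V^*(n,\hp')$ for $\hp<\hp'$.} In state $(n,\hp')$, draw $w\sim B(n\hp,n(\hp'-\hp))$ and report each success as a failure with probability $1-w$. Then $q=wp\le p$, and $q$ has the distribution of state $(n,\hp)$ by \eqref{eqn:product}. \qed

\emph{Proof that $V^*(m,\hp)\le V^*(n,\hp)$ for $n<m$.} In state $(n,\hp)$, draw independently
\[
w\sim B(n+1,m-n),\qquad r\sim B\bigl((m-n)\hp,(m-n)(1-\hp)\bigr).
\]
Replace each label, with probability $1-w$, by a $\Ber(r)$ toss, so that $q=wp+(1-w)r$. Let $Y$ be an auxiliary outcome, $\Ber(p)$ given $(p,w,r)$. Given $Y$, the variables $p,w,r$ remain independent, and $p$ is beta with parameters summing to $n+1$. So \eqref{eqn:mixture} shows that, given $Y$,
\[
q\sim B\bigl(m\hp+Y,\;m(1-\hp)+1-Y\bigr).
\]
Since $Y\sim\Ber(\hp)$, the pair $(q,Y)$ is distributed as the success probability and first outcome in state $(m,\hp)$. Thus $q$ has the required distribution, and $\EE{p\mid q}=\EE{Y\mid q}=q$. \qed

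The pair $(q,p)$ is an explicit martingale coupling of two beta distributions with equal means. Letac and Piccioni \cite[Sec.~2]{letac} discuss the existence of such couplings and remark that they knew no explicit one for symmetric beta distributions.

\end{document}
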